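\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Lin}{\mathbb{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}

\title[Linear equations in $\omega$-categorical cores]{Linear equations in $\omega$-categorical cores:\\ a pseudoloop lemma and an identity}
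\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Barto and Pinsker showed that a single identity decides whether an $\omega$-categorical model-complete core pp-interprets all finite structures with parameters. We ask whether tractable targets admit a theorem of the same kind.

For each prime power $q$ we give one pseudo-loop condition which fails in such a core precisely when the core pp-interprets, with parameters, some finite abelian group of exponent $q$. Hence any homomorphism from a stabilizer of its polymorphism clone to an affine clone of exponent $q$ can be traded for a continuous one, possibly from another stabilizer and for another group. For reducts of homogeneous structures in a finite relational signature, the same condition on the core decides whether linear equations modulo $q$ are pp-constructible.

For Horn clauses the answer is negative. There is an $\omega$-categorical core, in an infinite signature, whose polymorphism clone maps homomorphically onto the semilattice clone, but which pp-interprets with parameters no finite structure with more than one element.
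\end{abstract}

\maketitle

\section{Introduction and Main Results}

An instance of the Constraint Satisfaction Problem $\CSP(\A)$ is a primitive positive (pp-) sentence, and the task is to find out whether it is true in the relational structure $\A$. Lower bounds for such problems usually come from simulating a known problem inside $\A$, and one would like to recognize from the polymorphisms of $\A$ when this can be done. This article is about the simulation of linear equations in $\omega$-categorical structures.

Structures are at most countable throughout, and \emph{core} means model-complete core. Definitions are collected in Section~\ref{sect:defs}; the book~\cite{Bod21} covers the background.

\subsection{Two borderlines}
For an abelian group $V$, let $\Aff(V)$ be the clone of all operations $r_1x_1+\dots+r_mx_m$, where the $r_i$ are endomorphisms of $V$ which add up to the identity. If $V$ is finite, this is the polymorphism clone of
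\[
\Lin(V)=\bigl(V;\ \{(x,y,z): x+y=z\},\ (\{v\})_{v\in V}\bigr),
\]
whose CSP is the solvability of linear equations over $V$.

Two borderlines run through the finite cores. The first is the ability to pp-interpret all finite structures with parameters, which implies NP-hardness. The second is the ability to pp-interpret some non-trivial $\Lin(V)$ with parameters. It is exactly what prevents the CSP from being solved by local consistency, or in fixed-point logic with counting~\cite{ABD09,BK14}. Both borderlines can be described by fixed identities; see~\cite{KKVW15}.

For an $\omega$-categorical structure, pp-interpreting a finite structure is a priori a topological property: it amounts to the existence of a \emph{continuous} homomorphism between the polymorphism clones~\cite{BodP15}. Barto and Pinsker removed the topology from the first borderline.

\begin{theorem}[\cite{BP16}]\label{thm:BP}
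An $\omega$-categorical core $\A$ fails to pp-interpret all finite structures with parameters exactly when $\alpha s(x,y,x,z,y,z)\approx\beta s(y,x,z,x,z,y)$ can be satisfied in $\Pol(\A)$. In particular, if a stabilizer of $\Pol(\A)$ has a homomorphism to the clone of projections, then some stabilizer has a continuous one.
\end{theorem}

Is this a peculiarity of the projections? Or does a possibly discontinuous homomorphism to the clone of a \emph{tractable} problem, such as linear equations or Horn satisfiability, also force a pp-interpretation with parameters?

\subsection{Earlier work}
Theorem~\ref{thm:BP} rests on a pseudoloop lemma for graphs containing a triangle. Pseudo-loop conditions were studied systematically in~\cite{GJP19}, and further pseudoloop lemmas were proved in~\cite{BBKMP23,BKNP25,BPS25}. In these lemmas the alternative to a pseudoloop is that all finite structures are interpreted or constructed, so they concern the first borderline. One cannot expect finite characterizations to carry over automatically: the one by weak near-unanimity (WNU) operations does not~\cite{BBKMP23}.

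Near the second borderline, homomorphisms to affine clones are used in the bounded width classifications of Mottet and Pinsker~\cite{MP20}. Bodirsky and Rydval~\cite{BR22} showed that solvability by Datalog cannot be characterized by identities, even for reducts of $(\mathbb Q;<)$. This leaves open whether the interpretability of linear equations can.

The closest result is due to Karl and Pinsker~\cite{KP26}. For reducts of homogeneous \emph{Ramsey} structures in a finite relational signature, they prove that every homomorphism from the polymorphism clone to the projections is continuous, and they remark that their proof covers all idempotent targets. For those structures topology is therefore already known to be dispensable. Their argument needs canonical functions and the finite signature. It does not provide a fixed identity, and its conclusion is false for general $\omega$-categorical structures~\cite{BPP21}.

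\subsection{The results}
From now on $q>1$ is a power of a prime $p$. Put
\[
R_q=\{c\in\Z_q^4 : c_1+c_2-c_3-c_4=q/p\}.
\]
Let $t$ be a symbol whose $q^3$ arguments are indexed by $R_q$, let $\alpha_1,\dots,\alpha_4$ be unary symbols, and take a variable $x_j$ for each $j\in\Z_q$. The condition $\Sigma_q$ is
\[
\alpha_1t\bigl((x_{c_1})_{c\in R_q}\bigr)\approx
\alpha_2t\bigl((x_{c_2})_{c\in R_q}\bigr)\approx
\alpha_3t\bigl((x_{c_3})_{c\in R_q}\bigr)\approx
\alpha_4t\bigl((x_{c_4})_{c\in R_q}\bigr).
\]
For example, $\Sigma_2$ reads
\begin{align*}
&\alpha_1t(y,x,x,x,x,y,y,y)\approx\alpha_2t(x,y,x,x,y,x,y,y)\\
\approx{}&\alpha_3t(x,x,y,x,y,y,x,y)\approx\alpha_4t(x,x,x,y,y,y,y,x).
\end{align*}
By a group \emph{of exponent $q$} we mean one whose exponent is exactly $q$.

\begin{theorem}\label{thm:main}
For every $\omega$-categorical core $\A$ and every prime power $q$, the following statements are equivalent.
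\begin{itemize}
\item[(i)] There is no finite abelian group $V$ of exponent $q$ such that $\A$ pp-interprets $\Lin(V)$ with parameters. In other words, no stabilizer of $\Pol(\A)$ has a continuous clone homomorphism to $\Aff(V)$ for such a group $V$.
\item[(ii)] No stabilizer of $\Pol(\A)$ has a clone homomorphism to $\Aff(V)$, for any abelian group $V$ of exponent $q$, finite or infinite.
\item[(iii)] $\Pol(\A)$ satisfies $\Sigma_q$.
\end{itemize}
\end{theorem}

A non-trivial $\Lin(V)$ pp-defines a subgroup of prime exponent. So the second borderline is algebraic for all $\omega$-categorical cores: no non-trivial $\Lin(V)$ is pp-interpretable with parameters if and only if $\Sigma_p$ holds for every prime $p$.

Pp-constructions~\cite{BOP18} are more powerful than pp-interpretations with parameters in the core. For the first borderline the two notions agree when the core has less than doubly exponential orbit growth~\cite{BKOPP19}. For linear equations this growth condition does not suffice (Example~\ref{ex:vector}). The two notions nevertheless agree on a class which contains all templates of the Bodirsky--Pinsker dichotomy conjecture. No Ramsey property is assumed.

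\begin{theorem}\label{thm:hom}
Let $\B$ be a reduct of a homogeneous structure in a finite relational signature, let $\A$ be its core, and let $q$ be a prime power. Then $\B$ pp-constructs $\Lin(\Z_q)$ if and only if $\Pol(\A)$ does not satisfy $\Sigma_q$.
\end{theorem}

Finally, let $\mathcal S$ be the clone on $\{0,1\}$ generated by $\wedge$, that is, the polymorphism clone of Horn satisfiability. A homomorphism to $\mathcal S$ need not leave any finite trace.

\begin{theorem}\label{thm:horn}
There is an $\omega$-categorical core $\A$ in a countably infinite signature such that $\Pol(\A)$ has a clone homomorphism onto $\mathcal S$, while $\A$ does not pp-interpret with parameters any finite structure with more than one element.
\end{theorem}

\subsection{Outline and proof strategy}
The plan for Theorem~\ref{thm:main} is that of~\cite{BP16}: a pseudoloop lemma (Section~\ref{sect:loop}), followed by compactness (Section~\ref{sect:main}). The proof of the lemma is different. In the absence of a pseudoloop, each polymorphism colours a group $\Z_q^n$ by orbits so that a certain equation has no monochromatic solution. A partition version of Bogolyubov's theorem then yields a coset of bounded index which omits a colour. Two extremal arguments turn these cosets into a coherent choice of one character for each polymorphism, and the finite group is built from these characters.

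Omitting as many colours as possible at bounded cost is an idea from the hardness proof for hypergraph colouring of Dinur, Regev and Smyth~\cite{DRS05}. The passage from bounded lists to single values is in the spirit of Barto and Kozik~\cite{BK22}.

Theorems~\ref{thm:hom} and~\ref{thm:horn} are proved in Sections~\ref{sect:hom} and~\ref{sect:horn}. Section~\ref{sect:disc} gives consequences and open problems.

\section{Definitions and Notation}\label{sect:defs}

\subsection{Cores and stabilizers}
A structure $\A$ is \emph{$\omega$-categorical} if $\Aut(\A)$ has finitely many orbits on $A^k$ for every $k$. It is then a \emph{core} if each endomorphism agrees on each finite set with an automorphism. Every $\omega$-categorical structure is homomorphically equivalent to an $\omega$-categorical core, unique up to isomorphism~\cite{Bod21}. \emph{Reducts} are first-order reducts.

When an $\omega$-categorical core $\A$ is given, we write $\cC=\Pol(\A)$ and $\cG=\Aut(\A)$. For finite tuples, $b\sim b'$ means that $b$ and $b'$ lie in one $\cG$-orbit. A map from a finite set to $A^k$ counts as a finite tuple. For finite $E\subseteq A$, the \emph{stabilizer} $\cC_E$ consists of the $g\in\cC$ with $g(e,\dots,e)=e$ for all $e\in E$. We use three standard facts.
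\begin{itemize}
\item[(F1)] If $g\in\cC$ and $b_1\sim\dots\sim b_m$, then $g(b_1,\dots,b_m)\sim b_1$.
\item[(F2)] For $g\in\cC$ and finite $E$ there is $\gamma\in\cG$ with $\gamma g\in\cC_E$.
\item[(F3)] For any sequence of maps $f_n$ from a countable set to $A$ there are $\gamma_n\in\cG$ such that $(\gamma_nf_n)$ has a pointwise convergent subsequence.
\end{itemize}
The first two hold because $g(\gamma_1x,\dots,\gamma_mx)$ is an endomorphism for $\gamma_i\in\cG$. The third is the compactness argument of~\cite[Lemma~4.2]{BP16}.

\subsection{Interpretations and constructions}
A \emph{pp-interpretation} of $\mathbb F$ in $\A$ is a partial surjection $A^k\to F$ under which $F$, equality on $F$, and the relations of $\mathbb F$ have pp-definable preimages. A \emph{clone homomorphism} preserves arities, projections and composition; continuity refers to pointwise convergence. For $\omega$-categorical $\A$, the pp-definable relations are those invariant under $\Pol(\A)$~\cite{BN06}. Moreover, $\A$ pp-interprets a finite structure $\mathbb F$ with parameters from a finite set $E$ if and only if the stabilizer of $E$ has a continuous clone homomorphism to $\Pol(\mathbb F)$~\cite{BodP15}.

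A \emph{pp-power} of $\A$ is a structure on some $A^k$ whose relations are pp-definable in $\A$. We say that $\A$ \emph{pp-constructs} the structures which are homomorphically equivalent to its pp-powers. This notion is transitive, and for $\omega$-categorical cores it includes pp-interpretations with parameters~\cite{BOP18}.

\subsection{Minors and the star product}
Write $[m]=\{1,\dots,m\}$. A map $\pi\colon[m]\to[l]$ induces, for any set $W$, the map
\[
\pi^*\colon W^l\to W^m,\qquad (w_1,\dots,w_l)\mapsto(w_{\pi(1)},\dots,w_{\pi(m)}).
\]
The operations $g^\pi=g\circ\pi^*$ are the \emph{minors} of an $m$-ary operation $g$. All diagonal maps $W\to W^m$ are denoted by $\delta$, so that $\pi^*\delta=\delta$.

For $h\colon W\to A^k$ and $m$-ary $g\in\cC$, define $g*h\colon W^m\to A^k$ by
\[
(g*h)(w_1,\dots,w_m)=g(h(w_1),\dots,h(w_m)),
\]
with $g$ applied componentwise. In particular $f*g\in\cC$ for $f,g\in\cC$. We have $(f*g)*h=f*(g*h)$ and $g^\pi*h=(g*h)\circ\pi^*$.

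\subsection{Characters}
Let $W$ be a finite abelian group with $qW=0$. Its \emph{characters} are the elements of $\widehat W=\Hom(W,\Z_q)$. For a subgroup $\Lambda\le\widehat W$, let $\Lambda^\perp\le W$ be the common kernel of its members. By duality, every subgroup of $W$ has this form, the index of $\Lambda^\perp$ is $|\Lambda|$, and $(\Lambda_1\cap\Lambda_2)^\perp=\Lambda_1^\perp+\Lambda_2^\perp$. For a homomorphism $\iota$ into $W$ we put $\Lambda\iota=\{\lambda\iota:\lambda\in\Lambda\}$; then $(\Lambda\iota)^\perp=\iota^{-1}(\Lambda^\perp)$. In every group $\Z_q^n$ we write $\one=(1,\dots,1)$.

\section{The Linear Pseudoloop Lemma}\label{sect:loop}

Throughout this section $\A$ is an $\omega$-categorical core. A \emph{pseudoloop} of a relation $R\subseteq(A^k)^4$ is a tuple $(b_1,\dots,b_4)\in R$ with $b_1\sim b_2\sim b_3\sim b_4$.

\begin{lemma}[The linear pseudoloop lemma]\label{lem:loop}
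Let $R\subseteq(A^k)^4$ be pp-definable in $\A$, and suppose that some map $h_0\colon\Z_q\to A^k$ sends $R_q$ into $R$. Then $R$ has a pseudoloop, or $\A$ pp-interprets $\Lin(V)$ with parameters for some finite abelian group $V$ of exponent $q$.
\end{lemma}

The proof constructs the following object, which Lemma~\ref{lem:group} below converts into a group.

\begin{definition}
Let $W=\Z_q^n$ and $h\colon W\to A^k$. A \emph{coherent family} over $h$ assigns to each $m$-ary $g\in\cC$ a character $\lambda_g$ of $W^m$ so that
\begin{itemize}
\item[(C1)] $\lambda_{g^\pi}=\lambda_g\pi^*$ for all minors;
\item[(C2)] $\lambda_g=\lambda_{g'}$ whenever $g*h\sim g'*h$;
\item[(C3)] $\lambda_{\id}(\one)$ is a unit of $\Z_q$.
\end{itemize}
\end{definition}

We need two tools. The first is a special case of a theorem of Le and L\^e~\cite[Theorem~1.5]{LL21}. This case has a short proof, which we include.

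\begin{lemma}\label{lem:bog}
For every $c$ there is $d_1$, depending only on $c$ and $q$, with the following property. If a finite abelian group $K$ with $qK=0$ is coloured with $c$ colours, then for some colour class $X$ the set $X+X-X$ contains a subgroup of index at most $d_1$.
\end{lemma}

\begin{proof}
Choose $N$ so that every $c$-colouring of the pairs from $[N]$ has a monochromatic triangle. Pick $w_1,\dots,w_N\in K$ independently and uniformly, and give the pair $i<j$ the colour of $w_j-w_i$. For $i<j<l$, the pair $(w_j-w_i,w_l-w_j)$ is uniformly distributed on $K^2$. Hence for some colour class $X$ the function
\[
\psi(u)=\Pr_{x_1,x_2\in K}\,[\,x_1,\ x_2,\ x_1+x_2-u\in X\,]
\]
satisfies $\psi(0)\ge\varepsilon:=1/(cN^3)$.

Expand the indicator function of $X$ as $\sum_\chi a_\chi\chi$ over the complex characters of $K$. Then $\sum_\chi|a_\chi|^2\le1$ and $\psi(u)=\sum_\chi a_\chi\,\overline{a_\chi}^{\,2}\,\overline{\chi(u)}$. Let $U$ be the common kernel of those $\chi$ with $|a_\chi|\ge\varepsilon/4$. Its index is at most $d_1:=q^{16/\varepsilon^2}$. For $u\in U$ we have $|\psi(u)-\psi(0)|\le 2\cdot\frac\varepsilon4\sum_\chi|a_\chi|^2\le\varepsilon/2$. Thus $\psi(u)>0$, and so $u\in X+X-X$.
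\end{proof}

The second tool is a pigeonhole principle for polymorphisms. Given a map $h$ from a finite set to $A^k$, call $\cX\subseteq\cC$ \emph{$h$-hereditary} if $g\in\cX$ and $g'*h\sim g^\pi*h$ imply $g'\in\cX$.

\begin{lemma}\label{lem:pigeon}
If finitely many $h$-hereditary sets cover $\cC$, then one of them equals $\cC$.
\end{lemma}

\begin{proof}
Unions of $h$-hereditary sets are $h$-hereditary, so it suffices to treat two sets $\cX_1,\cX_2$. Suppose that $g_1\notin\cX_1$ and $g_2\notin\cX_2$. By (F2) we may assume that $g_1\in\cC_E$, where $E$ is the set of entries of $h$. The variables of $g=g_2*g_1$ fall into blocks, one for each argument of $g_2$. Identifying the variables within each block gives a minor with $g^\pi*h=g_2*h$, so $g\notin\cX_2$. Identifying the blocks with each other gives the minor $g^\sigma=g_2(g_1,\dots,g_1)$. By (F1), $g^\sigma*h\sim g_1*h$, so $g\notin\cX_1$.
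\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Assume that $R$ has no pseudoloop. We find a coherent family, which suffices by Lemma~\ref{lem:group}.\medskip

\noindent\textit{Step 0: charts and patterns.}
A \emph{chart} is a map $h=f*h_0\colon W\to A^k$, where $f\in\cC$ is $n$-ary and $W=\Z_q^n$. The \emph{colour} of $x\in W$ is the orbit of $h(x)$. Colours thus come from one finite set, the same for all charts. Write $z=(q/p)\one$, an element of order $p$ of $W$. Since $f$ preserves $R$, and $R$ has no pseudoloop,
\begin{equation}\label{eq:free}
\text{no four points of one colour satisfy } x_1+x_2-x_3-x_4=z.
\end{equation}
A \emph{pointed chart} is a pair $\bh=(h,y)$ with $y\in W$. For $g\in\cC$, the pair $g*\bh:=(g*h,\delta y)$ is again a pointed chart.

A \emph{pattern} is a family $S=(S_j)_{j\in\Z_p}$ of sets of colours. A group $\Lambda\le\widehat W$ \emph{fits $S$ at $\bh$} if, for every $j\in\Z_p$, all points of $y+jz+\Lambda^\perp$ have their colours in $S_j$. This depends on $h$ only through its orbit. The maps $\pi^*$ preserve $z$ and $\delta y$, so
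\begin{equation}\label{eq:pull}
\text{if $\Lambda$ fits $S$ at $g*\bh$, then $\Lambda\pi^*$ fits $S$ at $g^\pi*\bh$.}
\end{equation}
Note also that $|\Lambda\pi^*|\le|\Lambda|$.

Call $S$ \emph{realized} if there are a pointed chart $\bh$ and a number $d$ such that, for every $g\in\cC$, some group of size at most $d$ fits $S$ at $g*\bh$. The pattern in which each $S_j$ contains all colours is realized. Fix a realized pattern $S$ with $\sum_j|S_j|$ minimal, together with witnesses $\bh^\circ$ and $d$.\medskip

\noindent\textit{Step 1: the sets $S_j$ are not all equal.}
Suppose they all equal $T$. Let $g\in\cC$, write $g*\bh^\circ=(h,y)$, and let $\Lambda$ fit $S$ there, with $|\Lambda|\le d$. The group $K=\Lambda^\perp+\langle z\rangle$ has index at most $d$, and all colours on $y+K$ lie in $T$. Give $x\in K$ the colour of $y+x$. Lemma~\ref{lem:bog} provides a class $X\subseteq K$, of colour $O\in T$ say, and a subgroup $U\subseteq X+X-X$ of index at most $d_1$ in $K$. The bound $d_1$ does not depend on $g$.

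Let $u=x_1+x_2-x_3\in U$ with $x_1,x_2,x_3\in X$. If $x_4=u-z$ were in $X$, the points $y+x_i$ would contradict~\eqref{eq:free}. So the colour $O$ does not occur on $y-z+U$. Let $S^O$ be the pattern obtained from $S$ by deleting $O$ from $S_{-1}$. The characters vanishing on $U$ form a group of size at most $dd_1$, and this group fits $S^O$ at $g*\bh^\circ$.

For $O\in T$, consider the set of those $g$ for which some group of size at most $dd_1$ fits $S^O$ at $g*\bh^\circ$. These sets are hereditary by~\eqref{eq:pull}, and we have shown that they cover $\cC$. By Lemma~\ref{lem:pigeon} some $S^O$ is realized, contrary to the choice of $S$.\medskip

\noindent\textit{Step 2: persistent groups.}
Let $\bh=(h,y)$ be any pointed chart, with domain $W$, and let $\Lambda\le\widehat W$. Let $\cX(\bh,\Lambda)$ be the set of all $g\in\cC$ for which some group $\Lambda'$ with $|\Lambda'|\le d$ and $\Lambda'\delta=\Lambda$ fits $S$ at $g*\bh$. This set is $h$-hereditary by~\eqref{eq:pull}. Call $\Lambda$ \emph{persistent at $\bh$} if $\cX(\bh,\Lambda)=\cC$. Persistent groups have size at most $d$, and they have the following properties.
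\begin{itemize}
\item[(P1)] Some group is persistent at $\bh^\circ$.
\item[(P2)] If $h\sim h'$, then the same groups are persistent at $(h,y)$ and at $(h',y)$.
\item[(P3)] If $\Lambda$ is persistent at $g*\bh$, then $\Lambda\pi^*$ is persistent at $g^\pi*\bh$.
\item[(P4)] If $\Lambda$ is persistent at $\bh$ and $g\in\cC$, then there is a group $\Lambda'$ persistent at $g*\bh$ with $\Lambda'\delta=\Lambda$. We call any such $\Lambda'$ a \emph{$g$-lift} of $\Lambda$.
\end{itemize}
For (P1), apply Lemma~\ref{lem:pigeon} to the sets $\cX(\bh^\circ,\Lambda)$, which cover $\cC$. Property (P2) follows from $g*(\gamma h)=(g*\gamma)*h$ for $\gamma\in\cG$.

For (P3), let $f\in\cC$ and take a group witnessing $f\in\cX(g*\bh,\Lambda)$. The operation $f*g^\pi$ is the minor of $f*g$ obtained by applying $\pi$ in every block. Pulling the group back by~\eqref{eq:pull} gives a witness for $f\in\cX(g^\pi*\bh,\Lambda\pi^*)$.

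For (P4), let $f\in\cC$. A witness for $f*g\in\cX(\bh,\Lambda)$ also witnesses $f\in\cX(g*\bh,\Lambda')$, where $\Lambda'$ is its restriction to the diagonal copy of the domain of $g*h$. Here $\Lambda'\delta=\Lambda$. So the finitely many sets $\cX(g*\bh,\Lambda')$ with $\Lambda'\delta=\Lambda$ cover $\cC$, and Lemma~\ref{lem:pigeon} applies.\medskip

\noindent\textit{Step 3: if $\Lambda_1$ and $\Lambda_2$ are persistent at $\bh=(h,y)$, then $\lambda(z)\ne0$ for some $\lambda\in\Lambda_1\cap\Lambda_2$.}
Otherwise $z=u_1+u_2$ with $u_i\in\Lambda_i^\perp$. Put $y'=y+u_1=y+z-u_2$. Given $g\in\cC$, let $\Lambda_i'$ witness $g\in\cX(\bh,\Lambda_i)$, and put $\Lambda'=\Lambda_1'+\Lambda_2'$. Then $|\Lambda'|\le d^2$ and $\delta u_i\in(\Lambda_i')^\perp$. Therefore, for all $j$,
\[
\delta y'+jz+(\Lambda')^\perp\ \subseteq\ \bigl(\delta y+jz+(\Lambda_1')^\perp\bigr)\cap\bigl(\delta y+(j+1)z+(\Lambda_2')^\perp\bigr).
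\]
So $(h,y')$ and $d^2$ witness that the pattern $(S_j\cap S_{j+1})_{j\in\Z_p}$ is realized. Minimality gives $S_j\subseteq S_{j+1}$ for all $j\in\Z_p$. Then all $S_j$ are equal, contradicting Step~1.\medskip

\noindent\textit{Step 4: the coherent family.}
Let $d'$ be the largest size of a group which is persistent at some pointed chart; it exists by (P1). Among all triples $(\bh,\Lambda_1,\Lambda_2)$ in which $\Lambda_1$ and $\Lambda_2$ are persistent at $\bh$ and have size $d'$, choose one with $|\Lambda_1\cap\Lambda_2|$ minimal. The two groups may coincide. By Step~3, fix $\lambda\in\Lambda_1\cap\Lambda_2$ with $\lambda(z)\ne0$.

Let $g\in\cC$, and let $\Lambda_1',\Lambda_2'$ be arbitrary $g$-lifts of $\Lambda_1,\Lambda_2$. By the maximality of $d'$, composition with $\delta$ is a bijection $\Lambda_i'\to\Lambda_i$. It maps $\Lambda_1'\cap\Lambda_2'$ injectively into $\Lambda_1\cap\Lambda_2$, and hence onto it, by the choice of the triple. So the preimage of $\lambda$ in $\Lambda_1'$ equals its preimage in $\Lambda_2'$. The two lifts were chosen independently of each other, so this character depends on neither of them. Call it $\lambda_g$.

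By (P3), $\Lambda_1'\pi^*$ is a $g^\pi$-lift of $\Lambda_1$. It contains $\lambda_g\pi^*$, and $\lambda_g\pi^*\delta=\lambda$. This proves (C1). Condition (C2) follows from (P2). Finally, $\lambda_{\id}=\lambda$ and $(q/p)\lambda(\one)\ne0$, which gives (C3).
\end{proof}

\begin{lemma}\label{lem:group}
If there is a coherent family over some map $h\colon\Z_q^n\to A^k$, then $\A$ pp-interprets $\Lin(V)$ with parameters for some finite abelian group $V$ of exponent $q$.
\end{lemma}

\begin{proof}
Let $E$ be the set of entries of $h$. For $m$-ary $g\in\cC$ put $\xi_i(g)=\lambda_g(0,\dots,0,\one,0,\dots,0)$, with $\one$ in the $i$-th block. By (C2) this depends only on the orbit of $g|_{E^m}$, and by (C1)
\begin{equation}\label{eq:xi}
\xi_j(g^\pi)=\sum_{i\in\pi^{-1}(j)}\xi_i(g).
\end{equation}

Let $D\subseteq A^{E^2}$ consist of the restrictions to $E^2$ of the binary members of $\cC_E$. It is invariant under $\cC_E$. Let $a,b\in D$ be the restrictions of the first and second projection. For $g\in\cC_E$ and $u\in D$ write $g_i(u)=g(a,\dots,a,u,a,\dots,a)$, with $u$ in position $i$. Call $\phi\colon D\to\Z_q$ \emph{separable} if $\phi(a)=0$ and
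\begin{equation}\label{eq:sep}
\phi\bigl(g(u_1,\dots,u_m)\bigr)=\sum_{i=1}^m\phi\bigl(g_i(u_i)\bigr)\qquad\text{for all } g\in\cC_E \text{ and } u_1,\dots,u_m\in D.
\end{equation}
Let $\Phi$ be the group of separable functions which are constant on the $\sim$-classes of $D$. It is finite, because $\A$ is $\omega$-categorical.

We first show that $\Phi$ has exponent $q$. The function $\mu(u|_{E^2})=\xi_2(u)$ is well defined on $D$ and constant on $\sim$-classes. By~\eqref{eq:xi} and (C3), $\mu(a)=0$ and $\mu(b)$ is a unit. For $g\in\cC_E$ and binary $u_1,\dots,u_m\in\cC_E$, consider
\[
f(x,y_1,\dots,y_m)=g\bigl(u_1(x,y_1),\dots,u_m(x,y_m)\bigr).
\]
For $I\subseteq[m]$, let $f_I(x,y)$ be the minor in which $y_i$ is replaced by $y$ for $i\in I$ and by $x$ otherwise. By~\eqref{eq:xi}, $\xi_2(f_{[m]})=\sum_i\xi_2(f_{\{i\}})$. On $E^2$ we have $f_{[m]}=g(u_1,\dots,u_m)$ and $f_{\{i\}}=g_i(u_i)$, the latter because $u_j(x,x)=x$ on $E$. So $\mu$ belongs to $\Phi$, and it has order $q$.

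Next we show that $\phi\circ g_i\in\Phi$ whenever $\phi\in\Phi$ and $g\in\cC_E$. Clearly $\phi(g_i(a))=0$. Given an $l$-ary $f\in\cC_E$, apply~\eqref{eq:sep} to the operation $g(x,\dots,x,f(y_1,\dots,y_l),x,\dots,x)$ at $x=a$ and $y_j=u_j$. This gives $\phi g_i(f(u_1,\dots,u_l))=\sum_j\phi g_i(f_j(u_j))$, so $\phi\circ g_i$ is separable. If $u\sim u'$ in $D$, then by~\eqref{eq:sep}
\[
\phi(g_i(u))-\phi(g_i(u'))=\phi\bigl(g(u,\dots,u)\bigr)-\phi\bigl(g(u,\dots,u,u',u,\dots,u)\bigr).
\]
The right-hand side vanishes, since by (F1) both arguments of $\phi$ lie in the orbit of $u$.

Now let $V=\Hom(\Phi,\Z_q)$, a finite group of exponent $q$, and let $\varepsilon\colon D\to V$ be evaluation. For $m$-ary $g\in\cC_E$ define a group homomorphism $\bar g\colon V^m\to V$ by
\[
\bar g(v_1,\dots,v_m)(\phi)=\sum_{i}v_i(\phi\circ g_i).
\]
Equation~\eqref{eq:sep} says that $\bar g(\varepsilon u_1,\dots,\varepsilon u_m)=\varepsilon\, g(u_1,\dots,u_m)$. The set $\varepsilon(D)$ contains $0$. It generates $V$, since no non-zero $\phi$ vanishes on all of $D$. Hence a group homomorphism $V^m\to V$ is determined by its values on $\varepsilon(D)^m$, and it follows that $g\mapsto\bar g$ preserves projections and composition. By (F1), $\bar g(v,\dots,v)=v$ for $v\in\varepsilon(D)$, and so for all $v\in V$. Thus $\bar g\in\Aff(V)$.

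Finally, $\bar g$ is determined by the values of $g$ on a fixed finite set of $\varepsilon$-preimages of the elements of $\varepsilon(D)$. So $g\mapsto\bar g$ is a continuous clone homomorphism $\cC_E\to\Pol(\Lin(V))$.
\end{proof}

\section{Proof of the main result}\label{sect:main}

Let $\pi_i\colon R_q\to\Z_q$ be the $i$-th coordinate map. Then $\Sigma_q$ says that the four operations $\alpha_it^{\pi_i}$ coincide. The next lemma is the local-to-global argument of~\cite{BP16}, with four terms in place of two.

\begin{lemma}\label{lem:local}
Let $\A$ be an $\omega$-categorical core. Suppose that for every finite $F\subseteq A$ there is $t\in\cC$ such that the restrictions of $t^{\pi_1},\dots,t^{\pi_4}$ to $F^{\Z_q}$ lie in one orbit. Then $\cC$ satisfies $\Sigma_q$.
\end{lemma}

\begin{proof}
Exhaust $A$ by an increasing sequence of finite sets $F_n$. Choose $t_n\in\cC$ and $\alpha_{n,1},\dots,\alpha_{n,4}\in\cG$ which satisfy $\Sigma_q$ on $F_n$. This remains true when $t_n$ is replaced by $\gamma_nt_n$ and each $\alpha_{n,i}$ by $\beta_n\alpha_{n,i}\gamma_n^{-1}$, for any $\beta_n,\gamma_n\in\cG$. Apply (F3) first to the $t_n$, and then to the four unary maps jointly. Along a subsequence we obtain $t_n\to t$ and $\alpha_{n,i}\to\alpha_i$. The limits are polymorphisms, and they satisfy $\Sigma_q$ everywhere.
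\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (i).

Assume (i), and let $F\subseteq A$ be finite and non-empty. Put $I=F^{\Z_q}$ and
\[
R=\bigl\{(t^{\pi_1}|_I,\dots,t^{\pi_4}|_I) : t\in\cC \text{ with arguments indexed by } R_q\bigr\}\subseteq(A^I)^4.
\]
This relation is invariant under $\cC$, hence pp-definable. Let $h_0(j)\in A^I$ be the $j$-th coordinate function on $I$. Taking for $t$ the projection onto the argument $c\in R_q$ shows that $(h_0(c_1),\dots,h_0(c_4))\in R$. By Lemma~\ref{lem:loop} and (i), $R$ has a pseudoloop. As $F$ was arbitrary, Lemma~\ref{lem:local} gives (iii).

Assume (iii), and let $E\subseteq A$ be finite. By (F2) we may replace $t$ by $\gamma t$ and $\alpha_i$ by $\alpha_i\gamma^{-1}$ so that $t\in\cC_E$. Evaluating $\Sigma_q$ at constant tuples shows that the $\alpha_i$ now agree on $E$. After composing them with a common automorphism, they lie in $\cC_E$ as well. So $\cC_E$ satisfies $\Sigma_q$.

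Suppose that $\cC_E$ has a clone homomorphism to $\Aff(V)$, where $V$ has exponent $q$. The only unary operation of $\Aff(V)$ is the identity, so the image $\bar t$ of $t$ satisfies $\bar t^{\pi_1}=\dots=\bar t^{\pi_4}$. Choose $v\in V$ of order $q$. The four elements $w_i=\bar t\bigl((c_iv)_{c\in R_q}\bigr)$ are equal. On the other hand, $\bar t$ is additive and idempotent, so $w_1+w_2-w_3-w_4=(q/p)v\ne0$. This contradiction proves (ii).
\end{proof}

\section{Finitely homogeneous structures}\label{sect:hom}

A pp-construction of $\Lin(\Z_q)$ supplies a set of characters for each polymorphism. We bound the size of these sets by adapting the Ramsey argument behind Macpherson's theorem that a homogeneous structure in a finite relational signature interprets no infinite group~\cite{Mac91}.

We use the following case of the Graham--Rothschild theorem~\cite{GR71}. An \emph{$r$-family} is a set of $r$ pairwise disjoint non-empty sets. For all $r$ and $c$ there is $N$ with this property: for every $c$-colouring of the $r$-families of subsets of $[N]$, there is an $(r+1)$-family such that all $r$-families consisting of unions of its members have the same colour.

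\begin{proof}[Proof of Theorem~\ref{thm:hom}]
If $\Sigma_q$ fails, then by Theorem~\ref{thm:main} the structure $\B$ pp-constructs $\Lin(V)$ for a finite $V$ of exponent $q$. The group $\Z_q$ is a direct summand of $V$. Dropping the singleton relations outside this summand leaves a structure homomorphically equivalent to $\Lin(\Z_q)$.

Conversely, suppose that $\B$, and hence $\A$, pp-constructs $\Lin(\Z_q)$. Let $h_0\colon\Z_q\to A^k$ and $\rho\colon A^k\to\Z_q$ be homomorphisms to and from a suitable pp-power of $\A$. For a chart $h=f*h_0\colon W\to A^k$, where $f\in\cC$, put
\[
L(h)=\{\rho\gamma h:\gamma\in\cG\}.
\]
The members of $L(h)$ are polymorphisms of $\Lin(\Z_q)$, that is, characters of $W$ which send $\one$ to $1$. We claim that $|L(h)|$ is bounded independently of $h$.

Let $\B$ be a reduct of the homogeneous structure $\mathbb H$, whose finitely many relations have arity at most $r$, where $r\ge2$. Fix homomorphisms $\iota\colon\A\to\B$ and $\kappa\colon\B\to\A$. The \emph{type} of a tuple $u$ over $A$ is the $\Aut(\mathbb H)$-orbit of $\iota u$. By homogeneity, it is determined by the types of the subtuples of length at most $r$. Tuples of the same type lie in one $\cG$-orbit: if $\beta\iota u=\iota u'$ with $\beta\in\Aut(\mathbb H)$, then $u\sim\kappa\beta\iota u=\kappa\iota u'\sim u'$.

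Let $N$ be given by the Graham--Rothschild theorem for $r$ and the number of types of $k(r+1)$-tuples. Suppose that $|L(h)|\ge2^N$. Then the common kernel $U$ of $L(h)$ has index at least $2^N$. So we can choose $w_1,\dots,w_N\in W$ one after the other such that $w_T:=\sum_{i\in T}w_i\notin U$ for all non-empty $T\subseteq[N]$. List each $r$-family as $T_1,\dots,T_r$ in the order of the minima, and colour it by the type of
\[
u(T_1,\dots,T_r)=\bigl(h(w_{T_1}),\dots,h(w_{T_r}),\ h(w_{T_1}+\dots+w_{T_r})\bigr).
\]
Let $T_1,\dots,T_{r+1}$ be the resulting $(r+1)$-family, again in the order of the minima. Put $u=u(T_1,\dots,T_r)$ and $w=w_{T_1}+\dots+w_{T_r}$. Let $u'$ arise from $u$ by replacing the last block $h(w)$ with $h(w+w_{T_{r+1}})$.

After deleting the last block, $u$ and $u'$ are equal. After deleting the $i$-th block, where $i\le r$, the tuple $u'$ agrees with $u(T_1,\dots,T_i\cup T_{r+1},\dots,T_r)$, which has the type of $u$. Any $r$ entries miss one of the $r+1$ blocks, so $u$ and $u'$ have the same type. Hence $u'=\alpha u$ for some $\alpha\in\cG$.

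Take any $\lambda=\rho\gamma h\in L(h)$ and put $\lambda'=\rho\gamma\alpha h$. Then $\lambda'(w_{T_i})=\lambda(w_{T_i})$ for $i\le r$, while $\lambda'(w)=\lambda(w+w_{T_{r+1}})$. Additivity gives $\lambda(w_{T_{r+1}})=0$. Thus $w_{T_{r+1}}\in U$, a contradiction. This proves the claim.

Choose a chart $h$ with $|L(h)|$ maximal, and fix $\lambda\in L(h)$. For $g\in\cC$ we have $(g*h)\delta\sim h$ by (F1). So composition with $\delta$ maps $L(g*h)$ onto $L(h)$, and by maximality it does so bijectively. Let $\lambda_g$ be the preimage of $\lambda$. Condition (C1) holds because $\lambda_g\pi^*\in L(g^\pi*h)$ and $\lambda_g\pi^*\delta=\lambda$. Conditions (C2) and (C3) are immediate. By Lemma~\ref{lem:group} and Theorem~\ref{thm:main}, $\Sigma_q$ fails.
\end{proof}

\begin{example}\label{ex:vector}
Let $\A$ be a vector space of countably infinite dimension over $\Z_p$, equipped with the graph of addition and with $\ne$. Its endomorphisms are the injective linear maps, so it is a core. It has at most $p^{n^2}$ orbits of $n$-tuples. Naming the points of a one-dimensional subspace makes it homomorphically equivalent to $\Lin(\Z_p)$, so $\A$ pp-constructs $\Lin(\Z_p)$.

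On the other hand, an injective linear map $t\colon A^{R_p}\to A$ is a polymorphism. The four minors $t^{\pi_i}$ are injective and linear, so on every finite set they differ by automorphisms. By Lemma~\ref{lem:local}, $\Sigma_p$ holds. Thus Theorem~\ref{thm:hom} does not extend to all structures of less than doubly exponential orbit growth.
\end{example}

\section{Horn clauses}\label{sect:horn}

The example combines three known ingredients. Relations of growing arity and an ultrafilter were used to build discontinuous clone homomorphisms in~\cite{BPP21}. Finite algebras which approximate semilattices appear in~\cite{KKVW15}. Connecting the two binary projections by small changes is characteristic of first-order definable CSPs~\cite{LLT07}.

\begin{proof}[Proof of Theorem~\ref{thm:horn}]
Call a pair $(n,i)$ with $1\le i\le n$ a \emph{layer}. Let $\mathbb H$ be the Fra\"iss\'e limit of the finite structures which have, for each layer, an $n$-ary relation $P_{n,i}$ containing only injective tuples. This class has free amalgamation. Only finitely many of the relations can hold on a set of a given finite size, so $\mathbb H$ is $\omega$-categorical. We write $P_{n,i}(\bar x)\in\{0,1\}$ for the truth value.

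The structure $\A$ has the same domain as $\mathbb H$ and the following relations:
\begin{itemize}
\item the relation $\ne$;
\item each $P_{n,i}$, and its complement within the set of injective $n$-tuples;
\item for $i<n$, the set $Q_{n,i}$ of triples $(\bar x,\bar y,\bar z)$ of injective $n$-tuples with
\[
P_{n,i}(\bar x)\wedge P_{n,i}(\bar y)\le P_{n,i+1}(\bar z).
\]
\end{itemize}
The endomorphisms of $\A$ are the self-embeddings of $\mathbb H$, so $\A$ is an $\omega$-categorical core.\medskip

\noindent\textit{Step 1: the homomorphism.}
Let $f\in\cC$ be $m$-ary. Let $T_{n,i}\subseteq\{0,1\}^m$ consist of the vectors $(P_{n,i}(\bar x_1),\dots,P_{n,i}(\bar x_m))$, where the $\bar x_j$ are injective and $P_{n,i}(f(\bar x_1,\dots,\bar x_m))=1$. This set contains $(1,\dots,1)$ but not $(0,\dots,0)$.

Since $f$ preserves $Q_{n,i}$, the following holds for all $s,s'\in T_{n,i}$: if injective tuples $\bar z_1,\dots,\bar z_m$ have a vector of $P_{n,i+1}$-values which is at least $s\wedge s'$, then $P_{n,i+1}(f(\bar z_1,\dots,\bar z_m))=1$. In particular $T_{n,i}\subseteq T_{n,i+1}$, and for fixed $n$ fewer than $2^m$ of these inclusions are proper. If $T_{n,i}=T_{n,i+1}$, then this set is a proper filter of $\{0,1\}^m$. In that case there is a non-empty $J\subseteq[m]$ with
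\[
P_{n,i+1}\bigl(f(\bar z_1,\dots,\bar z_m)\bigr)=\bigwedge_{j\in J}P_{n,i+1}(\bar z_j)\qquad\text{for all injective }\bar z_1,\dots,\bar z_m.
\]
So, for each $n$, the operation $f$ acts as a member of $\mathcal S$ on all but at most $2^m$ of the layers $(n,i)$.

Call a set of layers \emph{thin} if the number of its members with first coordinate $n$ is bounded independently of $n$. The thin sets form a proper ideal, so some ultrafilter on the layers contains none of them. Send $f$ to the member of $\mathcal S$ as which it acts on a set of layers in the ultrafilter. Since the ultrafilter is closed under finite intersections, this is a clone homomorphism $\cC\to\mathcal S$.\medskip

\noindent\textit{Step 2: some polymorphisms.}
Fix a finite set $E\subseteq A$. For $s\in\{0,1,\dots,\infty\}$ and $Z\subseteq A$, define a structure on $A^3$ by
\[
P_{n,i}(\bar x,\bar y,\bar w)=
\begin{cases}
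P_{n,i}(\bar x)\wedge P_{n,i}(\bar y)&\text{if } i\le s,\text{ or if } i=s+1\text{ and $\bar w$ has an entry in }Z,\\
P_{n,i}(\bar x)&\text{otherwise.}
\end{cases}
\]
Its relations contain only injective tuples, and its diagonal is a copy of $\mathbb H$. So it has an embedding $f_{s,Z}$ into $\mathbb H$ with $f_{s,Z}(e,e,e)=e$ for $e\in E$.

This map clearly preserves the relations of the first two kinds. To see that it preserves $Q_{n,i}$, note that $P_{n,i}$ for an output always implies $P_{n,i}$ for the first argument. The second argument matters on layer $(n,i+1)$ only if $i\le s$, and then $P_{n,i}$ for an output implies $P_{n,i}$ for the second argument too. Hence $f_{s,Z}\in\cC_E$.

Put $u_s(x,y)=f_{s,\emptyset}(x,y,y)$, an injective member of $\cC_E$. The operation $u_\infty$ acts as $\wedge$ on every layer, so the homomorphism of Step~1 is onto.\medskip

\noindent\textit{Step 3: there are no finite interpretations.}
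Suppose that $\A$ pp-interprets a finite structure $\mathbb F$ with parameters. Let $E$ be a finite set containing the parameters and the entries of one representative of each element of $F$. Then $\cC_E$ acts on $F$, and the action of an operation depends only on its values on $E$. In particular, unary members of $\cC_E$ act trivially. Write $g\equiv g'$ if $g$ and $g'$ have the same action. Binary members of $\cC_E$ whose restrictions to $E^2$ lie in one orbit are $\equiv$-equivalent, because an automorphism relating these restrictions fixes $E$.

By free amalgamation, some automorphism $\alpha$ fixes $E$ pointwise and moves $u_0(E^2)\setminus E$ to a set $Z$ disjoint from $u_0(E^2)$. For $x,y\in E$ we thus have $u_0(x,y)\notin Z$, while $\alpha u_0(x,y)\in Z$ unless $x=y$. Every ternary $f\in\cC_E$ satisfies
\begin{equation}\label{eq:switch}
f\bigl(x,y,u_0(x,y)\bigr)\equiv f\bigl(x,y,\alpha u_0(x,y)\bigr).
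\end{equation}

First take $f=f_{s,Z}$. On $E^2$ both sides of~\eqref{eq:switch} are injective, and they induce the same relations $P_{n,i}$ as $u_s$ and $u_{s+1}$, respectively. For the right-hand side, observe that if $\alpha u_0(\bar x,\bar y)$ has no entry in $Z$, then $\bar x=\bar y$, and the two cases in Step~2 agree. By homogeneity, $u_s\equiv u_{s+1}$.

Next let $f(x,y,w)$ be $u_0(x,x)$ for $w\in Z$ and $u_0(x,y)$ otherwise. This operation preserves $\ne$, and its output has the same $P_{n,i}$-values as its first argument. So it lies in $\cC_E$, and~\eqref{eq:switch} gives $u_0(x,y)\equiv x$.

Finally, let $s=|E|$. On $E^2$, the operation $u_s$ acts as $\wedge$ on the layers with $n\le s$, and it induces empty relations for $n>s$. Hence the restrictions of $u_s(x,y)$ and $u_s(y,x)$ to $E^2$ lie in one orbit. Altogether $x\equiv u_s(x,y)\equiv u_s(y,x)\equiv y$, so $|F|=1$.
\end{proof}

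\section{Discussion}\label{sect:disc}

Theorem~\ref{thm:main} turns the failure of an identity into an unconditional lower bound. Linear equations over a non-trivial finite abelian group are not expressible in fixed-point logic with counting~\cite{ABD09}, and inexpressibility transfers along pp-constructions (see~\cite[Section~2.4]{BR22}).

\begin{corollary}
Let $\A$ be an $\omega$-categorical core in a finite signature. If $\Pol(\A)$ fails $\Sigma_q$ for some prime power $q$, then $\CSP(\A)$ is not expressible in fixed-point logic with counting.
\end{corollary}

The converse is false, since some reducts of $(\mathbb Q;<)$ have inexpressible CSPs without pp-constructing any linear equations~\cite[Theorem~1.5]{BR22}.

The condition $\Sigma_q$ is also the weakest of its kind. The \emph{pseudo-version} of a system of height~1 identities is obtained by putting a new unary symbol in front of each side of each identity.

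\begin{corollary}
Let $\A$ be an $\omega$-categorical core. If $\Pol(\A)$ satisfies the pseudo-version of a system of height~1 identities which cannot be satisfied in $\Aff(\Z_q)$, then it satisfies $\Sigma_q$.
\end{corollary}

\begin{proof}
If $\Sigma_q$ fails, then one of the relations $R$ in the proof of Theorem~\ref{thm:main} has no pseudoloop, and the proof of Lemma~\ref{lem:loop} gives a coherent family. Scale it so that $\lambda_{\id}(\one)=1$. By~\eqref{eq:xi}, the map $g\mapsto\sum_i\xi_i(g)x_i$ takes values in $\Aff(\Z_q)$ and preserves minors. By (C2) and (F1) it ignores outer unary operations. So it turns a solution of the pseudo-version into a solution of the system in $\Aff(\Z_q)$.
\end{proof}

For example, a pseudo-WNU polymorphism of arity divisible by $p$ implies $\Sigma_p$. We close with three questions which the proofs leave open.
\begin{itemize}
\item[(a)] For finite cores, all primes are excluded at once by a ternary and a quaternary WNU operation with the same binary minor~\cite{KKVW15}. Does an $\omega$-categorical core which satisfies every $\Sigma_p$ satisfy the pseudo-version of this condition? Our method treats one prime at a time.
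\item[(b)] Can the group be kept fixed in Theorem~\ref{thm:main}? For instance, does a clone homomorphism to $\Aff(\Z_p)$ force a pp-interpretation with parameters of $\Lin(\Z_p)$ itself, rather than of some $\Lin(\Z_p^n)$?
\item[(c)] Theorems~\ref{thm:main} and~\ref{thm:horn} do not cover the clone of 2-SAT, which is generated by the Boolean majority operation. Does a homomorphism to this clone force an $\omega$-categorical core to pp-interpret, with parameters, a finite structure with more than one element?
\end{itemize}

\end{document}
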